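# On the sample complexity of fitness functions in the Generalized NK model

Claude

*Autonomous unpublished manuscript*

## Abstract

The Generalized NK (GNK) model describes fitness as a sum of random contributions from neighborhoods of sequence positions. Brookes, Aghazadeh and Listgarten computed the Fourier sparsity $S$ of GNK fitness functions. They concluded from Compressed Sensing that order $S\log q^L$ random measurements allow exact recovery, where $L$ is the sequence length and $q$ the alphabet size. Here we determine the optimal number of measurements for every choice of neighborhoods and alphabets. If no neighborhood carries more than $Q$ subsequences, and one carries exactly $Q$, this number is $\Theta(S+Q\log Q)$ with absolute constants. It is $(1+o(1))S$ whenever $Q\log Q=o(S)$. The lower bounds hold even if the neighborhoods are known. The upper bounds are attained by a polynomial-time estimator that does not know them. We also find the worst-case order of the excess over $S$.

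## Introduction

An experiment can measure only a small part of sequence space, so it is important to know how many measurements determine a fitness function. Brookes, Aghazadeh and Listgarten [1] studied this question in the GNK model [2], with noiseless measurements of uniformly random sequences. Their main result is a formula for the sparsity $S$ which, combined with a theorem of Candès and Plan [3], gives the sufficient sample size

$$N=O(S\log q^L). \tag{1}$$

Counting parameters gives only $N\ge S$. The gap between the two bounds grows linearly with the sequence length.

Standard tools narrow this gap but leave a logarithm. For binary sequences with interactions of order at most $K$, applying ref. 3 to the low-order basis functions gives $O(SK\log L)$. When the interactions are known, least-squares theory gives $O(S\log S)$ [4]. Other methods choose which sequences to measure. Examples are the $O(S\log L)$ adaptive algorithm of Choi, Jung and Kim for binary sequences and constant $K$ [5], and the $O(SL)$ transform of Erginbas et al. for $q$-ary functions with random Fourier support [6]. Kocaoglu et al. [7] learn binary sparse functions with generic coefficients from random samples, in time exponential in $S$.

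The closest results without a logarithm concern a different space, that of all polynomials of degree at most $d$ on binary sequences. Abbe, Shpilka and Wigderson [8] showed that $(1+o(1))$ times the dimension suffices for $d=o(L)$, and Sberlo and Shpilka [9] extended this to $d\le L/50$. Luh [10] recently showed that the dimension itself suffices for fixed $d$. These proofs use weight estimates specific to Reed–Muller codes, whereas GNK neighborhoods are arbitrary.

We close the gap for all GNK models. The next section fixes notation. The results follow, and formal statements and proofs are in the SI.

## The GNK model and exact recovery

Position $i\in[L]=\{1,\dots,L\}$ has alphabet $\mathbb Z_{q_i}$ with $q_i\ge2$. Sequence space is $\Omega=\prod_i\mathbb Z_{q_i}$. For $U\subseteq[L]$, write $q_U=\prod_{i\in U}q_i$. Each position $j$ has a neighborhood $V_j\subseteq[L]$ with $j\in V_j$. A GNK fitness function is

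$$f(x)=\sum_{j=1}^L f_j(x_{V_j}),$$

where all subsequence values $f_j(\cdot)$ are independent $\mathcal N(0,1/L)$ variables. Let $\mathcal T$ be the family of sets contained in some neighborhood, and put

$$S=\sum_{U\in\mathcal T}\prod_{i\in U}(q_i-1),\qquad Q=\max_j q_{V_j},\qquad K=\max_j|V_j|.$$

The number $S$ is the sparsity computed in ref. 1. Note that $2^K\le Q\le S$ and $L\le S$.

We observe independent uniform sequences $x_1,\dots,x_N$, drawn independently of $f$, and the values $y_n=f(x_n)$. For $0<\delta\le1/2$, let $N^*(\delta)$ be the least $N$ at which some estimator, given the neighborhoods, returns $f$ exactly with probability at least $1-\delta$. Throughout,

$$\Lambda=Q\ln(Q/\delta).$$

## Results

### The sample complexity of every GNK model

Our main result (Theorems 2 and 3) is that there is an absolute constant $C$ such that every GNK model satisfies

$$\max\{S,\ \Lambda/4\}\ \le\ N^*(\delta)\ \le\ S+C\big(\sqrt{S\Lambda}+\Lambda\big). \tag{2}$$

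In particular,

$$N^*(\delta)=\Theta\big(S+Q\ln(Q/\delta)\big). \tag{3}$$

The two terms correspond to two evident requirements. There must be as many measurements as coefficients, and every subsequence of the largest neighborhood must be observed. Eq. 3 says that, up to a constant factor, no arrangement of neighborhoods creates a further obstacle.

The coefficient of $S$ in Eq. 2 is one. The term $\sqrt{S\Lambda}$ is also of the best possible order: it is needed for long binary sequences in which all neighborhoods share $K-1$ positions (Theorem 3).

### Recovery without the neighborhoods

The upper bound in Eq. 2 is attained by an estimator that is not given the neighborhoods, $S$, $Q$ or $K$ (Materials and Methods). It returns both $f$ and the family $\mathcal T$ of epistatic interactions in polynomial time. When $\Lambda=o(S)$, discovering the interactions therefore costs nothing to leading order.

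### Neighborhoods of constant size

Suppose all alphabets have size $q$ and all neighborhoods have size $K$, as in the Random, Adjacent and Block schemes of ref. 1. Write $\operatorname{supp}a=\{i:a_i\ne0\}$, so that $S$ counts the sequences $a$ with $\operatorname{supp}a\in\mathcal T$. There are at least $LQ/2$ pairs $(j,a)$ with $j\in\operatorname{supp}a\subseteq V_j$, and each $a$ occurs in at most $K$ of them. Hence $S\ge LQ/(2K)$. For fixed $\delta$, Eq. 2 then gives

$$N^*(\delta)=(1+o(1))\,S\qquad\text{whenever }K^2\ln q=o(L).$$

In this range the whole factor $\log q^L$ in Eq. 1 is removed.

## Discussion

Sparsity determines the sample complexity of a GNK fitness function unless one neighborhood is so large that observing its subsequences is the dominant cost.

This conclusion uses the fact that each neighborhood belongs to one of its own positions, and it fails for general sums of local functions. For example, take binary sequences and allow all interactions of order at most $2L/3$. Then $S=(1-o(1))2^L$ and $\Lambda=o(S)$. Recovery requires $S$ distinct sequences, but $O(S)$ random draws miss a constant fraction of $\Omega$.

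Like Eq. 1, our results concern noiseless, uniformly sampled data. They are not guarantees for LASSO. With known neighborhoods, recovery only requires solving a linear system, but our method for finding unknown neighborhoods needs very precise measurements. We have not optimized the constant ($C=2500$ suffices), so at lengths near ten Eq. 2 does not replace the numerically calibrated estimates of ref. 1.

## Materials and Methods

### Function spaces and the design matrix

Over any field, let $E_U$ be the space of functions on $\Omega$ that depend only on the positions in $U$. For $a\in\Omega$, define

$$m_a(x)=\prod_{i\in\operatorname{supp}a}\mathbf 1[x_i=a_i].$$

These functions are tensor products of one-position bases, so those with $\operatorname{supp}a\subseteq U$ form a basis of $E_U$. The space $W=\sum_jE_{V_j}$ therefore has basis $\{m_a:\operatorname{supp}a\in\mathcal T\}$ and dimension $S$ over every field. Over $\mathbb R$, the function $f$ is a nondegenerate Gaussian element of $W$.

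The design matrix $A=(m_a(x_n))$, with columns indexed by this basis, is an $N\times S$ matrix of zeros and ones. If it has rank $S$ modulo 2, then it has an odd $S\times S$ minor, and so has rank $S$ over $\mathbb R$.

### The estimator

Put $\rho=2^NN^{N+1}$ and $b=\lceil\log_2(3N(N+1)\rho(2\rho+1)^N/\delta)\rceil$. Thus $b=O(N^2\log N+\log(1/\delta))$.

1. Let $\tilde y_n=\lfloor2^by_n\rfloor$. Compute an LLL-reduced basis [11] of the lattice $\{(z,z\cdot\tilde y):z\in\mathbb Z^N\}$. Keep the vectors $z$ whose basis vectors have length at most $\rho$.
2. Accept $\emptyset$. In order of size, test each set $U$ whose proper subsets have all been accepted. Accept $U$ if, for every $a$ with $\operatorname{supp}a=U$, the vector $(m_a(x_n))_n$ is orthogonal to all the kept vectors.
3. Solve $\sum_a\alpha_am_a(x_n)=y_n$ for all $n$, where $a$ ranges over sequences with accepted support. Return $\sum_a\alpha_am_a$.

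Step 1 adapts the lattice method of Lagarias and Odlyzko [12], as analyzed by Frieze [13] and applied to regression by Gamarnik and Zadik [14]. Step 2 is a bottom-up search of the kind used in linkage discovery [15]. The main new work is the bound on the rank of $A$ in Section S2.

## S1 Preliminaries on Poisson sampling

Let $\mu$ be the uniform probability measure on $\Omega$. For a space $Z$ of functions, define

$$p(Z)=\mu\{x:g(x)\ne0\text{ for some }g\in Z\}.$$

For a single function, write $p(g)=\mu\{g\ne0\}$.

Under $\mathbb P_t$, the multiset $X$ consists of a Poisson$(t)$ number of independent uniform sequences. Equivalently, the multiplicities of the sequences are independent Poisson variables of mean $t/|\Omega|$. For a function space $Y$, put

$$Z_Y(X)=\{g\in Y:g|_X=0\},\qquad c_Y(X)=\dim Z_Y(X),\qquad F_Y(t)=\mathbb E_t\,c_Y(X).$$

Adding a sequence $x$ lowers $c_Y$ by one if some element of $Z_Y(X)$ is nonzero at $x$, and otherwise leaves it unchanged. Hence

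$$F_Y'(t)=-\mathbb E_t\,p(Z_Y(X)). \tag{S1}$$

For $H\subseteq[L]$, let $W_H=\sum_jE_{V_j\cap H}$, $S_H=\dim W_H$ and $F_H=F_{W_H}$. Each $W_H$ is invariant under translations of the group $\Omega$.

## S2 The rank of the design matrix

**Theorem 1.** *Let $\Delta>0$ and $t=S+\Delta$, and suppose $\Delta^2\ge384KQt$. If $N\ge S+3\Delta$, then*

$$\Pr(\operatorname{rank}A<S)\le Q^2\exp\Big(-\frac{\Delta^2}{32Qt}\Big).$$

We state four lemmas, deduce the theorem, and then prove the lemmas. Lemma 1 holds over any field. Everything else in this section is over $\mathbb F_2$.

**Lemma 1.** *Let $Y=E_{U_1}+\dots+E_{U_M}$ with $M\ge0$, and let $Z$ be a subspace of $Y+E_U$. Then*

$$\dim Z-\dim(Z\cap Y)\le q_U\,p(Z).$$

*In particular, $p(g)\ge1/Q$ for every nonzero $g\in W$.*

This yields a bound that charges each neighborhood its full number of subsequences, ignoring overlaps.

**Lemma 2.** *Let $Y=E_{U_1}+\dots+E_{U_M}$, where $q_{U_j}\le Q$ and $\sum_jq_{U_j}\le R$. For $s\ge0$ and $0<\theta\le1/(2Q)$,*

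$$F_Y(s)\le\theta^{-1}\exp\big(-\theta(s-R)+\theta^2QR\big).$$

The next lemma bounds an exponential moment by a mean at a smaller sample size. Samorodnitsky [16, Lemma 1.8] proved an inequality of this type for the nullity of a binary matroid. Its use below to bound a weight distribution is also his idea.

**Lemma 3.** *Let $G$ be a real function of multisets with $0\le G(X+x)-G(X)\le1$ for all $X$ and $x$. For $s>0$ and $\lambda\ge0$,*

$$\ln\mathbb E_s\,e^{-\lambda G}\le-\lambda\,\mathbb E_{se^{-\lambda}}\,G.$$

The last lemma is the central step. When a position is added, the neighborhoods that avoid it enter the bound only through the dimension of the previous space.

**Lemma 4.** *Let $i\in H$, $H'=H\setminus\{i\}$ and $Y=\sum_{j:\,i\in V_j}E_{V_j\cap H}$. For every $t>S_{H'}$,*

$$F_H(t)-F_{H'}(t)\le(S_H-S_{H'})\;F_Y\Big(\frac{(t-S_{H'})^2}{8t}\Big).$$

*Proof of Theorem 1.* For $i\in H\subseteq[L]$, define

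$$\sigma(H)=\frac{(t-S_H)^2}{8t},\qquad R(H,i)=\sum_{j:\,i\in V_j}q_{V_j\cap H}.$$

The hypothesis gives $\sigma(H)\ge48KQ$. Start from $H=[L]$. As long as some $i\in H$ has $R(H,i)\le\sigma(H)/3$, remove one such position.

(i) *Removed positions.* Consider a step from $H$ to $H'$, and let $s=\sigma(H')\ge\sigma(H)$. For the space $Y$ of Lemma 4, Lemma 2 with $R=s/3$ and $\theta=1/(2Q)$ gives $F_Y(s)\le2Qe^{-s/(4Q)}$. By Lemma 4,

$$F_H(t)-F_{H'}(t)\le2Q(S_H-S_{H'})\,e^{-(t-S_{H'})^2/(32Qt)}\le2Q\int_{S_{H'}}^{S_H}e^{-(t-u)^2/(32Qt)}\,du.$$

The sum over all steps is therefore at most

$$2Q\int_\Delta^\infty e^{-v^2/(32Qt)}\,dv\le\frac{32Q^2t}{\Delta}\,e^{-\Delta^2/(32Qt)}. \tag{S2}$$

(ii) *Remaining positions.* Now let $H$ be the final set, possibly empty, and let $R_H=\sum_{j=1}^Lq_{V_j\cap H}$. For each $j\notin H$, there are $q_{V_j\cap H}$ sequences $a$ with $a_j=1$ and $\operatorname{supp}a\subseteq(V_j\cap H)\cup\{j\}$. Since $j\in V_j$, they index basis functions of $W$ that are not in $W_H$. Different values of $j$ give different sequences. Each $j\in H$ contributes at most $Q$ to $R_H$, so

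$$R_H\le S-S_H+|H|Q.$$

Because no position can be removed,

$$|H|\,\sigma(H)/3\le\sum_{i\in H}R(H,i)\le KR_H.$$

Put $\eta=3KQ/\sigma(H)\le1/16$. The last two displays give $R_H\le S-S_H+\eta R_H$, and so

$$R_H\le(1+2\eta)(S-S_H).$$

If $S_H\ge S/2$, this is at most $S$. Otherwise $\sigma(H)\ge t/32$, so $\eta\le96KQ/t$ and $R_H\le S+192KQ$. Since $\Delta\ge\Delta^2/t\ge384KQ$, both cases give $R_H\le S+\Delta/2$. Lemma 2 with $R=S+\Delta/2\le t$ and $\theta=\Delta/(4Qt)$ now yields

$$F_H(t)\le\frac{4Qt}{\Delta}\,e^{-\Delta^2/(16Qt)}.$$

Adding Eq. S2 and using $Q\ge2$, we obtain

$$F_W(t)\le\frac{34Q^2t}{\Delta}\,e^{-\Delta^2/(32Qt)}.$$

(iii) *Full rank.* The function $h(s)=\mathbb P_s(c_W>0)$ is nonincreasing. Eq. S1 and Lemma 1 give $-F_W'(s)\ge h(s)/Q$. Integrating over $[t,t+\Delta]$ and using $t/\Delta^2\le1/(384Q)$,

$$h(S+2\Delta)\le\frac{Q\,F_W(t)}{\Delta}\le\frac{Q^2}{2}\,e^{-\Delta^2/(32Qt)}.$$

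By Chebyshev's inequality, a Poisson$(S+2\Delta)$ variable exceeds $N$ with probability at most $2t/\Delta^2\le1/2$. Additional samples cannot lower the rank. So with exactly $N$ samples, $A$ is rank deficient modulo 2 with probability at most $2h(S+2\Delta)$. The same bound then holds over $\mathbb R$. □

*Proof of Lemma 1.* Partition $\Omega$ into fibers of size $q_U$ by fixing the positions outside $U$. By averaging, some fiber, with fixed part $z$, has at most $q_Up(Z)$ points at which an element of $Z$ is nonzero. The elements of $Z$ that vanish on this fiber thus form a subspace of codimension at most $q_Up(Z)$.

Write such an element as $g+g'$ with $g\in Y$ and $g'\in E_U$. Then $g'(x)=-g(x_U,z)$ for all $x$, so $g'\in\sum_kE_{U_k\cap U}\subseteq Y$. The subspace therefore lies in $Z\cap Y$, which proves the inequality.

For the last claim, take the least $j$ with $g\in\sum_{k\le j}E_{V_k}$. Apply the inequality to the span of $g$, with $Y=\sum_{k<j}E_{V_k}$ and $U=V_j$. □

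*Proof of Lemma 2.* Let $r_j=q_{U_j}$, $Y_j=\sum_{k\le j}E_{U_k}$ and $F_j=F_{Y_j}$. Since $Z_{Y_j}\cap Y_{j-1}=Z_{Y_{j-1}}$, Lemma 1 and Eq. S1 give

$$F_j+r_jF_j'\le F_{j-1}.$$

Define $J_j(s)=\theta^{-1}e^{-\theta s}\prod_{k\le j}(1-\theta r_k)^{-1}$. Then $J_j+r_jJ_j'=J_{j-1}$ and $J_j(0)\ge\sum_{k\le j}r_k\ge F_j(0)$.

We have $F_0=0\le J_0$. If $F_{j-1}\le J_{j-1}$, then $e^{s/r_j}(F_j-J_j)$ is nonincreasing and is nonpositive at zero, so $F_j\le J_j$. Hence $F_Y\le J_M$. Finally, $-\ln(1-u)\le u+u^2$ on $[0,1/2]$, and $\sum_kr_k^2\le QR$. □

*Proof of Lemma 3.* All expectations below are finite, because $|G(X)|\le|G(\emptyset)|+|X|$. Let $\nu$ be the law whose density with respect to $\mathbb P_s$ is proportional to $e^{-\lambda G}$. By Jensen's inequality,

$$\big(\mathbb E_s\,e^{-\lambda G}\big)^{-1}=\mathbb E_\nu\,e^{\lambda G}\ge e^{\lambda\mathbb E_\nu G}.$$

The density of $\nu$ with respect to $\mathbb P_{se^{-\lambda}}$ is proportional to $e^{\lambda(|X|-G(X))}$. This density and $G$ are both nondecreasing in the multiplicities. Harris's inequality [18] says that nondecreasing square-integrable functions of independent variables have nonnegative covariance. It follows that $\mathbb E_\nu G\ge\mathbb E_{se^{-\lambda}}G$. □

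*Proof of Lemma 4.* Write $W'=W_{H'}$ and $S'=S_{H'}$. Then $W_H=W'+Y$, and functions in $W'$ do not depend on position $i$. The difference $c_{W_H}(X)-c_{W'}(X)$ is at most $S_H-S'$. It is zero outside the event $\mathcal E$ that some function in $W_H\setminus W'$ vanishes on $X$. With $\kappa=(t-S')^2/(4t)$, it therefore suffices to prove

$$\mathbb P_t(\mathcal E)\le F_Y(\kappa/2). \tag{S3}$$

Fix a coset $\Gamma\ne W'$ of $W'$ in $W_H$, and let $\mathcal E_\Gamma$ be the event that some member of $\Gamma$ vanishes on $X$. Write $x^{i\to v}$ for $x$ with position $i$ set to $v$. For $g\in\Gamma$, let $\pi(x)$ be the smaller of the two fractions of letters $v$ for which $g(x^{i\to v})$ equals 0 and equals 1. This does not depend on the choice of $g\in\Gamma$, or on position $i$ of $x$. Put $w=2\pi\in[0,1]$, and let $\bar w$ be its mean under $\mu$.

Call a submultiset $B\subseteq X$ *spanning* if its evaluation functionals on $W'$ have the same span as those of $X$. Define

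$$G(X)=\max_{B\text{ spanning}}\ \sum_{x\in X\setminus B}w(x)\ \ge0.$$

(i) *We have $\mathbb P_t(\mathcal E_\Gamma)\le\mathbb E_te^{-G/2}$.* Condition on the number of samples and on all their letters outside position $i$. This determines $G$ and a maximizing set $B$ of samples. Condition also on position $i$ of the samples in $B$.

If no member of $\Gamma$ vanishes on $B$, then $\mathcal E_\Gamma$ fails. Otherwise fix one such member $g_0$. Any other differs from $g_0$ by an element of $W'$ that vanishes on $B$, and hence on $X$. So $\mathcal E_\Gamma$ occurs exactly when $g_0$ vanishes on $X\setminus B$. The unrevealed letters are independent and uniform, so this has conditional probability at most

$$\prod_{x\in X\setminus B}(1-\pi(x))\le e^{-G/2}.$$

(ii) *The increments of $G$ lie in $[0,1]$.* If $B$ spans $X$, then $B+x$ spans $X+x$, so $G(X+x)\ge G(X)$. Conversely, let $B$ be optimal for $X+x$. If the new sample is not in $B$, then $B$ spans $X$ and $G(X)\ge G(X+x)-w(x)$. If it is in $B$, then $B-x$ spans $X$ after adding at most one element of $X$. In this case $G(X)\ge G(X+x)-1$.

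(iii) *For every $s>0$, $\mathbb E_sG\ge\bar w(s-S')$.* This is a symmetry argument of the kind used with the area theorem for erasure codes [17]. Order $X$ at random, and keep each sample whose functional on $W'$ is independent of those before it. The resulting multiset $B_0$ is spanning and has size at most $S'$.

Translations preserve $W'$, and hence the linear dependences among the functionals. They also preserve the law of $X$. The expected multiplicity of $x$ in $B_0$ is therefore the same for every $x\in\Omega$, and so is at most $S'/|\Omega|$. Using $B_0$ in the definition of $G$ proves the claim.

(iv) *One coset.* Take $\lambda=(t-S')/(2t)\le1/2$. Then $te^{-\lambda}-S'\ge(t-S')/2$. Steps (i)–(iii) and Lemma 3 give

$$\mathbb P_t(\mathcal E_\Gamma)\le\mathbb E_te^{-\lambda G}\le\exp\big(-\lambda\bar w(te^{-\lambda}-S')\big)\le e^{-\kappa\bar w}.$$

(v) *All cosets.* Choose $g\in\Gamma\cap Y$ and set $g_v(x)=g(x)-g(x^{i\to v})$. The subtracted function lies in $Y\cap W'$, so $g_v\in\Gamma\cap Y$. The average of $p(g_v)$ over $v$ equals $\mathbb E_\mu[2\pi(1-\pi)]\le\bar w$. Hence $\Gamma$ contains a nonzero $g_\Gamma\in Y$ with $p(g_\Gamma)\le\bar w$.

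Distinct cosets give distinct functions. Moreover, $e^{-\kappa p(g)}$ is the $\mathbb P_\kappa$-probability that $g$ vanishes on $X$. A union bound therefore gives

$$\mathbb P_t(\mathcal E)\le\sum_{g\in Y\setminus\{0\}}e^{-\kappa p(g)}=\mathbb E_\kappa\,2^{c_Y}-1\le2^{F_Y(\kappa/2)}-1.$$

The last step is Lemma 3, applied to $-c_Y$ with $\lambda=\ln2$. If $F_Y(\kappa/2)\le1$, Eq. S3 follows because $2^u-1\le u$ on $[0,1]$. Otherwise Eq. S3 is trivial. □

## S3 Exact recovery with unknown neighborhoods

From here on we work over $\mathbb R$.

**Theorem 2.** *For any GNK model and $0<\delta\le1/2$, suppose*

$$N\ge\big\lfloor S+2500\big(\sqrt{S\Lambda}+\Lambda\big)\big\rfloor.$$

*With probability at least $1-\delta$, the estimator in Materials and Methods accepts exactly the sets in $\mathcal T$ and returns $f$. On this event it computes $\mathcal T$, and a rational matrix mapping $y$ to the coefficients of $f$, in time polynomial in $N$ and the bit length of $\tilde y$.*

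*Proof.* Let $D=\sqrt{S\Lambda}+\Lambda$ and $N_1=\lceil S+2400D\rceil$. Since $D\ge\Lambda\ge Q\ge2$, we have $N-N_1\ge6D$. We exclude three events, each of probability at most $\delta/3$.

(i) *The first $N_1$ rows of $A$ have rank $S$.* Take $\Delta=800D$ and $t=S+\Delta$. Then $t\Lambda\le801D^2$, so

$$\Delta^2/t\ge768\Lambda\ge384KQ,$$

where we used $K\le\log_2Q$. Theorem 1 bounds the failure probability by $Q^2(\delta/Q)^{24}\le\delta/3$. Assume from now on that these rows have rank $S$.

(ii) *The kept vectors span $\ker A^{T}$.* Condition on the sequences. By Cramer's rule, $\ker A^T$ has a basis of $N-S$ integer vectors whose entries are at most $N!\le N^N$ in absolute value. Each such $z$ has $z\cdot y=0$, so $|z\cdot\tilde y|\le\|z\|_1$. Its lattice vector thus has length at most $2N^{N+1}$.

A reduced basis can be computed in polynomial time. If a lattice of rank $N$ contains $k$ independent vectors of length at most $\ell$, then the first $k$ reduced basis vectors have length at most $2^{(N-1)/2}\ell$ [11, Propositions 1.12 and 1.26]. Step 1 therefore keeps at least $N-S$ independent vectors.

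Every kept $z$ satisfies $\|z\|_\infty\le\rho$ and $|z\cdot y|\le\varepsilon$, where $\varepsilon=2^{-b}(N+1)\rho$. For a fixed integer vector $z\notin\ker A^T$, the number $z\cdot y$ is a nontrivial integer combination of the subsequence values. It is Gaussian with variance at least $1/L$, so

$$\Pr(|z\cdot y|\le\varepsilon)\le\varepsilon\sqrt L\le\varepsilon N.$$

There are at most $(2\rho+1)^N$ relevant vectors $z$. By the choice of $b$, all kept vectors lie in $\ker A^T$ except with probability $\delta/3$. They then span it, and Step 2 tests membership in the column space of $A$.

(iii) *No false interaction passes this test.* Call $U$ a *boundary set* if $U\notin\mathcal T$ but all its proper subsets are in $\mathcal T$. There are at most $L|\mathcal T|\le S^2$ boundary sets, each of size at most $K+1$. For such a set, $\dim(W+E_U)=S+d$, where $d=\prod_{i\in U}(q_i-1)$.

Condition on the first $N_1$ sequences, and let $Z$ consist of the functions in $W+E_U$ that vanish on them. By (i), $Z\cap W=\{0\}$, so $\dim Z\le d$.

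Suppose all columns with support $U$ lie in the column space of $A$. Then the functions in $W+E_U$ that vanish on all $N$ sequences form a space of dimension $d$. This forces $\dim Z=d$, and all of $Z$ must vanish on the remaining $N-N_1$ sequences. When $\dim Z=d$, Lemma 1 gives

$$p(Z)\ge d/q_U\ge2^{-K-1}\ge1/(2Q).$$

The probability that some boundary set passes the test is therefore at most $S^2e^{-(N-N_1)/(2Q)}$. This is at most $\delta/3$, because $\ln u\le\sqrt u$ and $3Q^2/\delta\le(Q/\delta)^3$ give

$$2Q\ln(3S^2/\delta)\le4Q\ln(S/Q)+6\Lambda\le4\sqrt{SQ}+6\Lambda\le6D.$$

Outside the three excluded events, induction on $|U|$ shows that Step 2 accepts exactly $\mathcal T$. It tests only members of $\mathcal T$ and boundary sets, each with at most $Q^2\le N^2$ columns. Step 3 applies $(A^TA)^{-1}A^T$ to $y$ and returns $f$. All the integer and rational computations take polynomial time. □

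## S4 Lower bounds

**Theorem 3.** *Every GNK model satisfies $N^*(\delta)\ge\max\{S,\Lambda/4\}$ for $0<\delta\le1/2$.*

*Moreover, fix $K\ge2$ and $0<\delta\le1/4$. Take binary alphabets, with $V_j=\{1,\dots,K\}$ for $j<K$ and $V_j=\{1,\dots,K-1,j\}$ for $j\ge K$. Then, for all sufficiently large $L$,*

$$N^*(\delta)\ge S+c\sqrt{S\Lambda},$$

*where $c>0$ is an absolute constant.*

*Proof.* If $\operatorname{rank}A<S$, the conditional law of $f$ given the data is a nondegenerate Gaussian on an affine space of positive dimension. Every estimator is then exactly correct with probability zero. Recovery thus requires $\Pr(\operatorname{rank}A<S)\le\delta$, and in particular $N\ge S$.

Suppose $\Omega$ is divided into $n$ cells of equal size, and full rank requires at least $d$ samples in each. The number of cells with fewer than $d$ samples has mean

$$\gamma=n\Pr(\operatorname{Bin}(N,1/n)<d).$$

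Nonincreasing functions of distinct multinomial counts have nonpositive covariance [19], so its variance is at most $\gamma$. By the second-moment inequality, some cell has fewer than $d$ samples with probability at least $\gamma/(1+\gamma)$. Recovery therefore requires

$$n\Pr(\operatorname{Bin}(N,1/n)<d)\le2\delta. \tag{S4}$$

For the first claim, take as cells the $Q$ subsequences of a neighborhood with $q_{V_j}=Q$. Their indicators lie in $W$, so Eq. S4 applies with $d=1$ and reads $Q(1-1/Q)^N\le2\delta$. Since $Q/\delta\ge4$, this gives

$$N\ge(Q-1)\ln\frac{Q}{2\delta}\ge\Lambda/4.$$

For the second claim, take as cells the $n=Q/2$ settings of the first $K-1$ positions. The space $W$ consists of the functions that are affine in the other positions on each cell separately. Hence $S=nd$ with $d=L-K+2$, and each cell needs $d$ samples.

Let $N=S+u\sqrt{S(n-1)}+O(1)$ with $u$ fixed. By the central limit theorem, as $L\to\infty$ the probability in Eq. S4 tends to $\Pr(\xi>u)$, where $\xi$ is standard normal. This binomial probability is nonincreasing in $N$, so

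$$N^*(\delta)\ge S+(z-o(1))\sqrt{S(n-1)},\qquad\text{where }\Pr(\xi>z)=4\delta/Q\le1/4.$$

Gaussian tail bounds give $z\ge c'\sqrt{\ln(Q/\delta)}$ for an absolute constant $c'>0$. Since $n-1\ge Q/4$, the claim follows. □
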